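# Sharp Global and Local Bounds in Gaussian Process Regression: One Test per Degree of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds in Gaussian process regression (GPR) usually multiply the posterior standard deviation by a factor β, chosen so that the band holds at all inputs at once. Existing general results give the order of β for the worst design. We determine β for each design. For the RBF kernel in a fixed dimension, with any inputs and any positive noise levels, the smallest valid factor at confidence $1-\delta$ is $\sqrt{2\log((V+D)/\delta)}+o(1)$. Here $D$ is the effective degrees of freedom of the fit and $V$ is the size of the domain in length scales. The same law holds for Matérn kernels, up to an iterated logarithm that cannot be removed. Bands of other shapes cannot be substantially narrower, except on a vanishing share of the training inputs, weighted by leverage. The upper bounds follow from chaining and two new entropy estimates for the posterior. They also give bounds for noiseless RBF interpolation, for fixed functions under sub-Gaussian noise, and uniformly in time.

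## 1 Introduction

GPR returns a mean $\mu(x)$ and a standard deviation $\sigma(x)$ at each input. A controller that must remain safe needs the bound $|f(x)-\mu(x)|\le\beta\sigma(x)$ to hold on a whole domain $T$, with probability $1-\delta$. Let $\beta(\delta)$ be the smallest multiplier for which it does.

Standard choices of β come from a union bound over a fine grid. Liu and Kok (2025) regard such intervals as too conservative. They propose to replace variance scaling by chaining, with refinements for the RBF and Matérn kernels and with a global bound that needs no test inputs. Their chains use the prior metric, so they do not describe the posterior error. Two questions remain. How large must β be for the data set at hand? Can a band of a different shape be narrower?

We answer both by chaining in the metric of the *standardized posterior error*. For the RBF kernel on $\mathbb R^d$, our main result (Theorem 5) is

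$$
\big|\beta(\delta)^2-2L\big|\le C\,d\log(1+d+L),\qquad L=\log\frac{V+D}{\delta},
$$

with a universal constant $C$. The number $D$ is the trace of the hat matrix, so it depends only on the training inputs and noise levels. To leading order, a simultaneous band costs as much as $V+D$ independent tests.

No regularity of the design is assumed. Inputs may be clustered, repeated or chosen adaptively, and the noise may be arbitrarily small. This is the main difficulty: $\sigma$ can then be tiny, and the standardized error can vary on arbitrarily short scales. For the RBF kernel we extend the posterior to complex inputs, where conditioning moves volume around but conserves its total. For Matérn kernels we show that each unit of information gain creates only boundedly many new cells in an adaptive partition.

The matching lower bound holds for every kernel and every shape of band. We also obtain bands that hold at all times under adaptive sampling. For the RBF kernel their squared multiplier is of order $\log\log n$, where the usual one is of order $\log n$.

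## 2 Background

### 2.1 Gaussian Process Regression

Let $f$ be a centered Gaussian process on $\mathbb R^d$ with continuous paths and kernel $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $|\varphi(x)|=1$. We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, with independent noise $\xi_i\sim N(0,\tau_i^2)$ and $\tau_i>0$. The case $n=0$ is allowed. Put

$$
J=\sum_i\tau_i^{-2}\varphi(x_i)\otimes\varphi(x_i),\qquad S=(I+J)^{-1},\qquad A=I-S .
$$

The posterior has mean $\mu(x)=\sum_i\tau_i^{-2}y_i\langle S\varphi(x),\varphi(x_i)\rangle$ and covariance $\langle S\varphi(x),\varphi(x')\rangle$. These formulas remain valid for adaptively chosen inputs.

The *leverage* of $x_i$ is $c_i=\sigma(x_i)^2/\tau_i^2$. Let $\lambda_j$ be the eigenvalues of the matrix $\big(K(x_i,x_k)/(\tau_i\tau_k)\big)_{i,k}$. The *effective degrees of freedom* and the *information gain* are

$$
D=\operatorname{tr}A=\sum_ic_i=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \gamma=\frac12\sum_j\log(1+\lambda_j).
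$$

Since $\frac{\lambda}{1+\lambda}\le\log(1+\lambda)\le\frac{\lambda}{1+\lambda}(1+\log(1+\lambda))$ and $\lambda_j\le\sum_i\tau_i^{-2}$,

$$
D/2\le\gamma\le D\log\Big(e+\sum_i\tau_i^{-2}\Big).\tag{1}
$$

For a nonempty bounded set $T\subset\mathbb R^d$, define

$$
\beta(\delta)=\min\big\{b:\ \mathbb P\big(|f-\mu|\le b\sigma\text{ on }T\mid\text{data}\big)\ge1-\delta\big\}.
$$

### 2.2 Chaining

The standardized error $(f-\mu)/\sigma$ has covariance $\langle u(x),u(x')\rangle$, where

$$
u(x)=S^{1/2}\varphi(x)/\sigma(x).
$$

Its canonical metric is $\rho(x,x')=|u(x)-u(x')|$. Let $N(\varepsilon)$ be the least number of sets of $\rho$-diameter at most $\varepsilon$ that cover $T$. Chaining bounds a supremum by passing through finer and finer covers. To keep the leading constant, we start the chain at a cover that is already fine.

## 3 Related Work

Srinivas et al. (2010) and Lederer, Umlauft, and Hirche (2019) use grids. They obtain $\beta^2$ of order $d\log n$, together with an additive discretization error. For noiseless data, Wang, Tuo, and Wu (2020) and Tuo and Wang (2022) use chaining and obtain multipliers of order $\sqrt{\log(e/\sigma)}$. These grow like a power of $n$ when $\sigma$ decays at the stretched exponential rates typical of the RBF kernel.

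The closest result is in *Posterior-Width UCB* (2026). It shows that the best multiplier valid for all designs of $n$ noisy observations has square of order $\log\log n$ for the RBF kernel and $\log n$ for Matérn kernels, with coverage at a fixed $n$. We identify the leading constant for each individual design. Our constants do not depend on the noise level, and we also give coverage for all $n$ at once.

For a fixed function in the reproducing kernel Hilbert space (RKHS), Chowdhury and Gopalan (2017) and Fiedler, Scherer, and Trimpe (2021) give simultaneous bounds with a noise term of order $\sqrt\gamma$, valid under adaptive sampling. Vakili et al. (2021) give a bound at a single input for nonadaptive designs, which Theorem 6(b) makes simultaneous.

Tube formulas (Sun and Loader 1994; Krivobokova, Kneib, and Claeskens 2010) approximate the tail of the supremum through a volume that must be computed for each design. Pointwise majorizing-measure bounds (see Xu 2026) take the metric as given and lose a constant factor.

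Several of our tools are classical. Theorem 1 is a simple form of known tail bounds (Talagrand 1994), and the lower bound applies the inequality of Brascamp and Lieb (1976) in the form of Ball (1989). The volume bound in the RBF proof is due to Lelong (1957), and Gromov (2003) used it to count separated points. Shiffman and Zelditch (2003) applied chaining to random holomorphic sections for a fixed smooth metric. The partition in the Matérn proof follows Birman and Solomyak (1967) and Fefferman (1983). The new ingredients are the entropy bounds of Theorems 3 and 4.

## 4 Upper and Lower Bounds

We begin with two bounds that do not depend on the kernel.

**Theorem 1 (Generic Upper Bound).** *Let $(Z_t)$ be a process indexed by a countable pseudometric space $(T,\rho)$, with values in a normed space. Suppose that for all $s,t\in T$ and $v>0$,*

$$
\mathbb P(|Z_t|>v)\le2e^{-v^2/2},\qquad \mathbb P\big(|Z_s-Z_t|>v\rho(s,t)\big)\le2e^{-v^2/2}.
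$$

*Suppose also that $N(\varepsilon)\le M\varepsilon^{-p}$ for $0<\varepsilon\le1$, where $M,p\ge1$. Let $\delta\in(0,1)$ and $H=\log(M/\delta)$. Then, with probability at least $1-\delta$ and for a universal constant $C$,*

$$
\sup_t|Z_t|^2\le2H+Cp\log(2+H).
$$

*Proof sketch.* A union bound over a cover at scale $1/(2+H)$ gives the main term. All finer links together multiply it by $1+O(1/H)$. See Appendix A.

Write $\operatorname{tail}(b)=\mathbb P(|g|>b)$ for $g\sim N(0,1)$.

**Theorem 2 (Generic Lower Bound).** *For any kernel, let $\mathcal I(x)$ be intervals of half-length $h(x)$, chosen in any way from the data. Then*

$$
\mathbb P\big(f(x_i)\in\mathcal I(x_i)\text{ for all }i\mid\text{data}\big)\le\prod_i\Big(1-\operatorname{tail}\big(h(x_i)/\sigma(x_i)\big)\Big)^{c_i}.
$$

*In particular, on a domain containing the training inputs, the band $\mu\pm b\sigma$ has coverage at most $(1-\operatorname{tail}(b))^D$.*

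*Proof sketch.* We have $\sum_ic_i\,u(x_i)\otimes u(x_i)=A\preceq I$, so the Brascamp–Lieb inequality applies with the leverages as exponents. See Appendix B.1.

### 4.1 Kernels

We rescale inputs and outputs so that the length scales and the signal variance equal one. The RBF kernel is then $K(x,x')=e^{-|x-x'|^2/2}$. The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(2\nu+|\zeta|^2)^{-\nu-d/2}$.

Let $V\ge1$ be the largest number of points of $T$ whose mutual distances are all at least one.

### 4.2 Tighter Bounds

The next two theorems limit how much entropy conditioning can create.

**Theorem 3 (RBF Bound).** *There is a universal constant $C$ such that, for the RBF kernel, every design, all positive noise levels and $0<\varepsilon\le1$,*

$$
N(\varepsilon)\le(V+d!\,D)\,(C/\varepsilon)^{2d}.
$$

*Proof sketch.* The map $u$ extends to a holomorphic map from $\mathbb C^d$ to a projective space. The data appreciably reduce the variance only on a set of Euclidean volume $O(D)$. By Stokes' theorem, the image of this set also has volume $O(D)$, however distorted the map is. Each small ball in the image has a definite volume, so only $O(V+D)$ of them can be disjoint. See Appendix B.2.

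The proof uses only that $A$ has finite rank and $0\preceq A\prec I$. It therefore also covers observations of derivatives or integrals.

**Theorem 4 (Matérn Bound).** *Let $p=d/\nu+\binom{\lfloor\nu\rfloor+d}{d}$. There is $C=C(d,\nu)$ such that, for the Matérn kernel, every design, all positive noise levels and $0<\varepsilon\le1$,*

$$
N(\varepsilon)\le C(V+\gamma)\,\varepsilon^{-p}.
$$

*Proof sketch.* Split a cube whenever the nearby data are precise enough to resolve the fluctuations of $f$ at its scale. A potential function shows that there are $O(\gamma)$ splits. On each final cube, $u$ is close to a normalized piecewise polynomial with boundedly many pieces. See Appendix B.3.

### 4.3 Uncertainty Bounds

**Theorem 5 (The Optimal Multiplier).** *Let $T$ be a bounded set containing the training inputs. Let $0<\delta\le1/2$, and put*

$$
L=\log\frac{V+D}{\delta},\qquad L'=\log\frac{V+\gamma}{\delta}.
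$$

*(a) For the RBF kernel, with a universal constant $C$,*

$$
|\beta(\delta)^2-2L|\le C\,d\log(1+d+L).
$$

*(b) For the Matérn kernel, with $C=C(d,\nu)$,*

$$
2L-C\log(2+L)\le\beta(\delta)^2\le2L'+C\log(2+L').
$$

*Moreover, $L'\le L+\log\log(e+\sum_i\tau_i^{-2})$.*

*Proof sketch.* The upper bounds combine Theorems 1, 3 and 4. For the lower bounds, we add $V$ separated points to the training inputs in the proof of Theorem 2. See Appendix B.4.

For fixed $d$, part (a) gives $\beta(\delta)=\sqrt{2L}+o(1)$ as $L\to\infty$, uniformly over domains, designs and noise levels. Integrating over $\delta$ gives a global bound: as $V+D\to\infty$,

$$
\mathbb E\Big[\sup_T|f-\mu|\ \Big|\ \text{data}\Big]\le\Big(\sqrt{2\log(V+D)}+o(1)\Big)\sup_T\sigma .
$$

For Matérn kernels the same bound holds with $\gamma$ in place of $D$.

Theorem 2 also limits local improvements. Any band with coverage $1-\delta\ge1/2$ satisfies $\sum_ic_i\operatorname{tail}(h(x_i)/\sigma(x_i))\le-\log(1-\delta)\le2\delta$. Hence

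$$
\frac1D\sum_{i:\ h(x_i)\le b\sigma(x_i)}c_i\le\frac{2\delta}{D\operatorname{tail}(b)} .
$$

For fixed $\eta\in(0,1)$ and $b=(1-\eta)\sqrt{2\log(D/\delta)}$, the right side tends to zero as $D\to\infty$. On a fixed domain, no valid band can therefore beat the optimally scaled RBF band by a constant factor, except on a vanishing share of the leverage. The same holds for Matérn kernels whenever $\log\gamma\sim\log D$.

The entropy bounds also apply in three further settings. Let $\bar\beta$ be the upper bound on $\beta(\delta)$ given by Theorem 5.

**Theorem 6.**

*(a) (Noiseless data.) For the RBF kernel and exact observations at any $n$ distinct inputs, $|f-\mu|\le\bar\beta\sigma$ on $T$ with posterior probability at least $1-\delta$, where $\bar\beta$ is computed with $D=n$.*

*(b) (A fixed function.) For either kernel, let $f$ be deterministic with RKHS norm at most $B$. Let the inputs be deterministic, and let the noise variables be independent with $\mathbb Ee^{s\xi_i}\le e^{s^2\tau_i^2/2}$ for all real $s$. Then $|f-\mu|\le(B+\bar\beta)\sigma$ on $T$ with probability at least $1-\delta$.*

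*(c) (All times.) For either kernel, let $f$ be drawn from the prior and let the inputs be chosen sequentially from past observations. For each $\eta>0$ there is a constant $C$, depending only on $\eta$, $d$ and the kernel, such that with probability at least $1-\delta$,*

$$
|f(x)-\mu_n(x)|\le\sqrt{(2+\eta)\log\frac{(V+\gamma_n)^2}{\delta}+C}\;\,\sigma_n(x)\qquad\text{for all }n\ge0\text{ and }x\in T.
$$

*The subscript $n$ refers to the first $n$ observations.*

*Proof sketch.* For (a), let the noise tend to zero. For (b), the noise term has sub-Gaussian increments in the metric $\rho$. For (c), divide time into epochs in which $\gamma_n$ grows by a small constant, so that the posterior barely changes within an epoch. See Appendix B.5.

## 5 Examples

**A numerical check on proposed bands.** Theorem 2 has no unspecified constants. If $D=100$, then for every kernel the band $\mu\pm2\sigma$ has simultaneous coverage below 1%. Coverage of 95% requires $\beta\ge3.47$.

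**Well-spread inputs.** Fix $T$, $\delta$ and the noise level.

- A Matérn design with $D=n^{d/(2\nu+d)+o(1)}$ has $\beta^2\sim\frac{2d}{2\nu+d}\log n$.
- An RBF design with $D=(\log n)^{d+o(1)}$ has $\beta^2\sim2d\log\log n$.

Every RBF design in $T$ has $\gamma_n=O(\log^{d+1}n)$ (Srinivas et al. 2010). Theorem 6(c) therefore gives a squared multiplier $O(\log\log n)$ that is valid at all times.

**The two kernels differ.** Take $\nu=1/2$, so that $K(x,x')=e^{-|x-x'|}$. Let $T=[0,1]$, with one observation at $0$ of noise level $\tau$. For $x\le x'$ the posterior covariance is $e^{-x-x'}k(x)$, where $k(x)=e^{2x}-(1+\tau^2)^{-1}$.

In the variable $s=\frac12\log k(x)$, the standardized error has covariance $e^{-|s-s'|}$ on an interval of length $\gamma+O(1)$. Theorem 5 with no data now gives $\beta(\delta)^2\sim2\log\gamma$ as $\tau\to0$, although $D<1$. So $\gamma$ cannot be replaced by $D$ in Theorem 5(b). At $\tau=0$ the interval is infinite and no finite multiplier is valid, so Theorem 6(a) fails for this kernel.

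## 6 Conclusion

For the RBF and Matérn kernels, chaining identifies the correct scaling of the posterior standard deviation. The effective number of tests is the effective degrees of freedom plus the size of the domain, with the information gain entering the Matérn upper bound.

The kernel is assumed known throughout, and the lower bound requires positive noise. We have not optimized the constants in the lower-order terms, so $\sqrt{2L}$ alone is not a certified multiplier at small sample sizes. We do not know whether the square in Theorem 6(c) can be removed.

## References

Ball, K. 1989. Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376.

Birman, M. S.; and Solomyak, M. Z. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.

Brascamp, H. J.; and Lieb, E. H. 1976. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20.

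Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. *ICML*.

Fefferman, C. 1983. The uncertainty principle. *Bull. Amer. Math. Soc.* 9.

Fiedler, C.; Scherer, C. W.; and Trimpe, S. 2021. Practical and rigorous uncertainty bounds for Gaussian process regression. *AAAI*.

Gromov, M. 2003. On the entropy of holomorphic maps. *Enseign. Math.* 49.

Krivobokova, T.; Kneib, T.; and Claeskens, G. 2010. Simultaneous confidence bands for penalized spline estimators. *JASA* 105.

Lederer, A.; Umlauft, J.; and Hirche, S. 2019. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*.

Lelong, P. 1957. Intégration sur un ensemble analytique complexe. *Bull. Soc. Math. France* 85.

Liu, J.; and Kok, S. 2025. Practical global and local bounds in Gaussian process regression via chaining. arXiv:2511.09144.

*Posterior-Width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients.* 2026. arXiv:2612.11358.

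Shiffman, B.; and Zelditch, S. 2003. Random polynomials of high degree and Levy concentration of measure. *Asian J. Math.* 7.

Srinivas, N.; Krause, A.; Kakade, S.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Sun, J.; and Loader, C. R. 1994. Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.* 22.

Talagrand, M. 1994. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22.

Tuo, R.; and Wang, W. 2022. Uncertainty quantification for Bayesian optimization. *AISTATS*.

Vakili, S.; Bouziani, N.; Jalali, S.; Bernacchia, A.; and Shiu, D. 2021. Optimal order simple regret for Gaussian process bandits. *NeurIPS*.

Wang, W.; Tuo, R.; and Wu, C. F. J. 2020. On prediction properties of kriging: Uniform error bounds and robustness. *JASA* 115.

Xu, Y. 2026. Pointwise complexity for Gaussian fields: Upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931.

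## Appendix A. Chaining

We prove Theorem 1. Put $\varepsilon=1/(2+H)\le1/2$ and $v^2=2\log(4M\varepsilon^{-p}/\delta)$. For each $k\ge0$, choose $T_k\subset T$ with $|T_k|\le M\varepsilon^{-p}2^{kp}$ such that every point of $T$ is within $\varepsilon2^{-k}$ of $T_k$. For $k\ge1$, link each $t\in T_k$ to a point $t'\in T_{k-1}$ within distance $\varepsilon2^{1-k}$.

Consider the event on which $|Z_t|\le v$ for all $t\in T_0$, and $|Z_t-Z_{t'}|\le\varepsilon2^{1-k}v\sqrt{k+1}$ for every link at every level $k$. Since $e^{-v^2/2}\le2^{-p}/4$, its complement has probability at most

$$
\sum_{k\ge0}2M\varepsilon^{-p}2^{kp}e^{-(k+1)v^2/2}\le\frac\delta2\sum_{k\ge0}4^{-k}<\delta .
$$

On this event, every $t\in\bigcup_kT_k$ satisfies

$$
|Z_t|\le v\Big(1+\varepsilon\sum_{k\ge1}2^{1-k}\sqrt{k+1}\Big)\le(1+4\varepsilon)v .
$$

Every other $Z_t$ is a limit in probability of these variables, so almost surely on this event the bound holds on all of $T$. Finally,

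$$
(1+4\varepsilon)^2v^2\le(1+16\varepsilon)\big(2H+2\log4+2p\log(2+H)\big)\le2H+Cp\log(2+H).\qquad\square
$$

In applications we use a countable dense subset of the domain and extend by continuity.

## Appendix B. Proofs of Theorems

### B.1 Proof of Theorem 2

The geometric Brascamp–Lieb inequality (Ball 1989) states the following. If unit vectors $u_j\in\mathbb R^m$ and weights $w_j>0$ satisfy $\sum_jw_j\,u_j\otimes u_j=I$, then for nonnegative integrable $F_j$,

$$
\int_{\mathbb R^m}\prod_jF_j(\langle z,u_j\rangle)^{w_j}\,dz\le\prod_j\Big(\int_{\mathbb R}F_j\Big)^{w_j}.
$$

Take $F_j$ to be the standard normal density restricted to an interval $E_j$. Since $\sum_jw_j=m$ and $\sum_jw_j\langle z,u_j\rangle^2=|z|^2$, a standard Gaussian vector $G$ satisfies

$$
\mathbb P\big(\langle G,u_j\rangle\in E_j\text{ for all }j\big)\le\prod_j\mathbb P(g\in E_j)^{w_j}.\tag{2}
$$

This also holds when $\sum_jw_j\,u_j\otimes u_j\preceq I$. To see this, add the eigenvectors of the difference, each with $E_j=\mathbb R$.

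Given the data, the standardized errors at finitely many inputs $t_j$ have the joint law of $\langle G,u(t_j)\rangle$. Moreover,

$$
\sum_ic_i\,u(x_i)\otimes u(x_i)=S^{1/2}JS^{1/2}=A\preceq I.\tag{3}
$$

Among intervals of a given length, the centered one has the largest Gaussian measure. Hence (2) gives the theorem. $\square$

### B.2 Proof of Theorem 3

In this proof $C$ denotes universal constants.

**Step 1: Complex inputs.** For $z\in\mathbb C^d$, let

$$
E(z)=\big(z^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N_0^d}\in\ell^2,\qquad k_z=e^{-|z|^2/2}E(z).
$$

Then $\langle k_z,k_w\rangle=\exp\big(-|z-w|^2/2+i\operatorname{Im}(z\cdot\bar w)\big)$, so we may take $\varphi(x)=k_x$ for real $x$. Extend $S$ and $A$ complex-linearly, and define

$$
a(z)=\langle Ak_z,k_z\rangle\in[0,1),\qquad F(z)=S^{1/2}E(z),\qquad u(z)=F(z)/|F(z)| .
$$

The map $F$ is holomorphic, $|F|^2=e^{|z|^2}(1-a)$, and $u$ agrees with its earlier definition on $\mathbb R^d$.

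As $|z|\to\infty$, each coordinate of the unit vector $k_z$ tends to zero, so $k_z\to0$ weakly. Since $A$ has finite rank, it follows that

$$
a(z)\to0\qquad\text{and}\qquad\langle u(z),e\rangle\to0\ \text{ for each fixed vector }e.\tag{4}
$$

Fix $z$ and a unit vector $v\in\mathbb C^d$. For real $t$, the curve $c(t)=e^{-it\operatorname{Im}(v\cdot\bar z)}k_{z+tv}$ satisfies $\langle c(t),c(s)\rangle=e^{-(t-s)^2/2}$. Thus $|c|=|c'|=1$ and $|c''|=\sqrt3$. Since $a(z+tv)=|A^{1/2}c(t)|^2$, the function $\sqrt a$ is 1-Lipschitz, and the first two directional derivatives of $a$ are bounded by 6.

Write $\mathrm d^c=(\partial-\bar\partial)/(4\pi i)$, and consider the nonnegative forms

$$
\omega_0=\mathrm{dd}^c|z|^2,\qquad \omega=\mathrm{dd}^c\log|F|^2=\omega_0+\mathrm{dd}^c\log(1-a).
$$

The form $\omega_0^d$ is $d!\,\pi^{-d}$ times Lebesgue measure. Orthogonality of the monomials gives $\pi^{-d}\int|\langle k_z,e\rangle|^2dz=|e|^2$ for every $e$. Summing over the eigenvectors of $A$, we obtain

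$$
\int a\,\omega_0^d=d!\,D.\tag{5}
$$

**Step 2: The total volume.** Define

$$
\Omega=\{a>1/16\},\qquad W=\{z:\operatorname{dist}(z,\Omega)\le1\}\cup\{z:\operatorname{dist}(z,T)\le2\}.
$$

We claim that

$$
\int_W\omega^d\le C^d(V+d!\,D).\tag{6}
$$

Fix a smooth function $\chi$ on $[0,1)$ with $\chi(t)=0$ for $t\le1/32$ and $\chi(t)=\log(1-t)$ for $t\ge1/16$. Put $\tilde\omega=\omega_0+\mathrm{dd}^c\chi(a)$. By (4), $\chi(a)$ is supported in the compact set $\Omega'=\{a\ge1/32\}$. The form $\tilde\omega^d-\omega_0^d$ is the exterior derivative of a form supported in $\Omega'$. By Stokes' theorem,

$$
\int_{\Omega'}\tilde\omega^d=\int_{\Omega'}\omega_0^d .
$$

On $\Omega$ we have $\tilde\omega=\omega$. Outside $\Omega$, the derivative bounds of Step 1 give $-C\omega_0\le\tilde\omega\le C\omega_0$ and $0\le\omega\le C\omega_0$. By (5) and Markov's inequality,

$$
\int_\Omega\omega^d\le(1+C^d)\int_{\Omega'}\omega_0^d\le32(1+C^d)\,d!\,D .
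$$

Since $\int_{W\setminus\Omega}\omega^d\le C^d\int_W\omega_0^d$, it remains to bound the $\omega_0^d$-volume of $W$.

Take a maximal $1/4$-separated subset of $\Omega$. The open balls of radius $1/8$ around its points are disjoint. They lie in $\{a>1/64\}$, because $\sqrt a$ is 1-Lipschitz. The closed balls of radius $5/4$ cover the first part of $W$. By (5), that part has volume at most $100^d\cdot64\,d!\,D$.

The second part of $W$ is covered by $V$ balls of radius 3, each of volume $9^d$. This proves (6).

**Step 3: Small balls have a definite volume.** Let

$$
\Delta(z,w)=\sqrt{1-|\langle u(z),u(w)\rangle|^2}.
$$

This is the operator norm of the difference between the projections onto $u(z)$ and $u(w)$, so it satisfies the triangle inequality. Fix $x\in T$ and $0<r\le1/4$. Let $U_x$ be the connected component of $\{z:\Delta(z,x)<r\}$ that contains $x$. It is open, and it is bounded by (4). We claim that

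$$
\int_{U_x}\omega^d\ge r^{2d}.\tag{7}
$$

This is Lelong's inequality. We include the proof because the target has infinite dimension.

Put $e=u(x)$. On $U_x$ the map $Y=F/\langle F,e\rangle-e$ is holomorphic and orthogonal to $e$. Hence

$$
\omega=\mathrm{dd}^c\log(1+|Y|^2),\qquad q:=\Delta(\cdot,x)^2=\frac{|Y|^2}{1+|Y|^2}.
$$

Where $Y\ne0$, let $\psi=\mathrm d^c\log|Y|^2$. Then $\mathrm d^c\log(1+|Y|^2)=q\psi$. Also $\mathrm d\psi\ge0$, since $\log|Y|^2$ is plurisubharmonic.

For a regular value $s\in(0,r^2)$ of $q$, the set $U(s)=U_x\cap\{q<s\}$ is relatively compact in $U_x$ and has a smooth boundary, on which $q=s$. By Stokes' theorem,

$$
s^{-d}\int_{U(s)}\omega^d=\int_{\partial U(s)}\psi\wedge(\mathrm d\psi)^{d-1}.\tag{8}
$$

Between regular values $s<s'$, the right side increases by $\int_{U(s')\setminus U(s)}(\mathrm d\psi)^d\ge0$. So (8) is nondecreasing in $s$.

The derivative $Y'(x)$ is injective. Indeed, if $Y'(x)v=0$, then $E'(x)v$ is a multiple of $E(x)$, because $S^{1/2}$ is invertible. The coordinate $\alpha=0$ shows that the multiple is zero, and the coordinates with $|\alpha|=1$ then give $v=0$.

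Choose complex affine coordinates centered at $x$ in which $Y'(x)$ is an isometry. As $s\to0$, the set $U(s)$ contains a ball of radius $(1-o(1))\sqrt s$, on which $\omega^d$ is $(1+o(1))\,d!\,\pi^{-d}$ times Lebesgue measure. The limit of (8) as $s\to0$ is therefore at least 1. By Sard's theorem we may let $s\uparrow r^2$ through regular values, which proves (7).

**Step 4: Counting.** We first show that $U_x\subset W$. This is clear unless some $z\in U_x$ has $\operatorname{dist}(z,\Omega)>1$. In that case $a\le1/16$ on the closed unit ball around $z$. For $|w-z|=1$ we have

$$
|\langle u(z),u(w)\rangle|=\frac{|\langle k_z,k_w\rangle-\langle Ak_z,k_w\rangle|}{\sqrt{(1-a(z))(1-a(w))}}\le\frac{e^{-1/2}+1/16}{15/16}<\frac34,
$$

so $\Delta(z,w)>1/2$. Any two points of $U_x$ are at $\Delta$-distance less than $1/2$. Thus $U_x$ misses the unit sphere around $z$ and, being connected, lies inside it. So $U_x$ lies within distance 2 of $x$, and again $U_x\subset W$.

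If $t_1,\dots,t_m\in T$ have mutual $\Delta$-distances at least $2r$, then the sets $U_{t_j}$ are disjoint. By (6) and (7),

$$
m\le C^d(V+d!\,D)\,r^{-2d}.
$$

Take a maximal such family. Every $x\in T$ then has $\Delta(x,t_j)<2r$ for some $j$. The vectors $u(x)$ and $u(t_j)$ are real, so

$$
\min_\pm|u(x)\pm u(t_j)|\le\sqrt2\,\Delta(x,t_j)<3r .
$$

Hence $2m$ sets of $\rho$-diameter at most $6r$ cover $T$. Take $r=\varepsilon/6$. $\square$

### B.3 Proof of Theorem 4

In this proof constants depend only on $d$ and $\nu$. Let $m=\sum_i\tau_i^{-2}\delta_{x_i}$ be the precision measure. For $s\in[0,1]$, let $\sigma_s$ be the posterior standard deviation when $J$ is replaced by $sJ$. Then

$$
\int_0^1\!\!\int\sigma_s^2\,dm\,ds=\int_0^1\operatorname{tr}\big(J(I+sJ)^{-1}\big)\,ds=2\gamma.\tag{9}
$$

By the Cauchy–Schwarz inequality, every $h$ in the RKHS satisfies

$$
h(x)^2\le\sigma_s(x)^2\Big(\|h\|_K^2+s\int h^2\,dm\Big).
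$$

Fix a smooth function $b:\mathbb R^d\to[0,1]$ that equals 1 on $[-4,4]^d$ and is supported in $[-5,5]^d$. The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Scaling the Fourier transform gives $\|b((\cdot-y)/r)\|_K^2\le C_0r^{-2\nu}$ for $0<r\le1$. Consequently,

$$
r^{2\nu}b\Big(\frac{x-y}r\Big)^2\le\sigma_s(x)^2\big(C_0+s\,w(y,r)\big),\qquad w(y,r):=r^{2\nu}\!\int b\Big(\frac{x'-y}r\Big)^2m(dx').\tag{10}
$$

**Step 1: A potential.** We claim that

$$
P:=\int_0^1\!\!\int_{\mathbb R^d}\min\{1,w(y,r)\}\,\frac{dy\,dr}{r^{d+1}}\le C\gamma.\tag{11}
$$

Write $\min\{1,w\}=\int_0^1w\,\mathbf 1\{sw<1\}\,ds$ and expand the factor $w$ as an integral against $m(dx)$. When $sw<1$, the left side of (10) is at most $(C_0+1)\sigma_s(x)^2$. Substituting $v=(x-y)/r$ gives

$$
P\le\int_0^1\!ds\int m(dx)\int_{[-5,5]^d}\!dv\int_0^1r^{2\nu}b(v)^2\,\mathbf 1\big\{r^{2\nu}b(v)^2\le(C_0+1)\sigma_s(x)^2\big\}\,\frac{dr}r .
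$$

The innermost integral is at most $(C_0+1)\sigma_s(x)^2/(2\nu)$. So (11) follows from (9).

**Step 2: The partition.** For a half-open dyadic cube $Q$ of side $\ell\le1$, let $3Q$ be the concentric cube of side $3\ell$. Call $Q$ *heavy* if $\ell^{2\nu}m(3Q)\ge1$, and *light* otherwise.

If $Q$ is heavy, then $w\ge4^{-\nu}$ on the box $Q\times(\ell/2,\ell]$. These boxes are disjoint, and each has measure at least $\log2$ under $dy\,dr/r^{d+1}$. By (11), there are at most $C\gamma$ heavy cubes.

At most $3^dV$ unit cubes meet $T$. Starting from these, split each heavy cube into its $2^d$ children until none is left. This covers $T$ by at most $C(V+\gamma)$ light cubes.

Let $x$ lie in a light cube $Q$ of side $\ell$. Apply (10) with $s=1$, $y=x$ and $r=\ell/5$. The bump is then supported in $3Q$, so $w(x,r)\le1$ and

$$
\sigma(x)\ge c\,\ell^\nu.\tag{12}
$$

**Step 3: Covering a light cube.** Realize $\varphi(x)$ as the function $\zeta\mapsto e^{i\zeta\cdot x}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. Let $k=\lfloor\nu\rfloor$. On a cube of side $r\le1$ with center $x_0$, define the vector-valued polynomial

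$$
R(x)(\zeta)=\mathbf 1\{|\zeta|\le1/r\}\,e^{i\zeta\cdot x_0}\sum_{j=0}^k\frac{(i\zeta\cdot(x-x_0))^j}{j!}.
$$

Since $k+1>\nu$, on this cube

$$
|\varphi(x)-R(x)|^2\le C\int\min\{1,(r|\zeta|)^{2k+2}\}\,|\zeta|^{-2\nu-d}\,d\zeta\le Cr^{2\nu}.
$$

By (12), each light cube can therefore be divided into at most $C\varepsilon^{-d/\nu}$ subcubes on which $|\varphi-R|\le\varepsilon\sigma/8$. Since $\|S\|\le1$, on each subcube

$$
\Big|u-\frac{S^{1/2}R}{|S^{1/2}R|}\Big|\le\frac\varepsilon4 .
$$

The values of $S^{1/2}R$ lie in a subspace of dimension at most $j_0=\binom{k+d}d$. Its unit sphere is covered by $C\varepsilon^{-j_0}$ sets of diameter $\varepsilon/2$. Their preimages in the subcube have $\rho$-diameter at most $\varepsilon$. Multiplying the three counts proves the theorem. $\square$

### B.4 Proof of Theorem 5

**Upper bounds.** Apply Theorem 1 to $(f-\mu)/\sigma$, conditionally on the data. For the RBF kernel, Theorem 3 allows $p=2d$ and $H\le L+Cd\log(1+d)$. For the Matérn kernel, Theorem 4 allows $H\le L'+C$. The comparison between $L'$ and $L$ follows from (1).

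**Lower bounds.** Choose $t_1,\dots,t_V\in T$ with mutual distances at least one. At most $(2j+3)^d$ of them lie within distance $j+1$ of a given one. Bounding row sums shows that their kernel matrix has norm at most some $\Lambda\ge1$. For the RBF kernel we may take

$$
\Lambda=\sum_{j\ge0}(2j+3)^de^{-j^2/2}\le C\,d!.
$$

For the Matérn kernel, exponential decay gives $\Lambda\le C(d,\nu)$. In both cases $\sum_j\varphi(t_j)\otimes\varphi(t_j)\preceq\Lambda I$.

Give $t_j$ the weight $w_j=\sigma(t_j)^2/\Lambda$. Then

$$
\sum_jw_j\,u(t_j)\otimes u(t_j)\preceq S,\qquad \sum_jw_j=\frac1\Lambda\Big(V-\sum_j\langle A\varphi(t_j),\varphi(t_j)\rangle\Big)\ge\frac V\Lambda-D .
$$

Since $A+S=I$, equation (3) lets us apply (2) to the points $x_i$ and $t_j$ together. Their total weight $w$ satisfies

$$
w\ge\max\{D,V/\Lambda\}\ge\frac{V+D}{2\Lambda}.
$$

With $\beta=\beta(\delta)$ we obtain $1-\delta\le(1-\operatorname{tail}(\beta))^w$, and hence $w\operatorname{tail}(\beta)\le2\delta$. The standard bound $\operatorname{tail}(\beta)\ge ce^{-\beta^2/2}/(1+\beta)$ now gives

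$$
\beta^2\ge2L-2\log\Lambda-2\log(1+\beta)-C .
$$

If $\beta^2\ge2L$, there is nothing to prove. Otherwise $1+\beta\le2+L$, and both lower bounds follow. $\square$

### B.5 Proof of Theorem 6

**(a)** Give every observation the noise level $\tau>0$. Then $D\le n$, so the stated band is valid for each $\tau$. As $\tau\to0$, the posterior covariance converges pointwise to the noiseless one. On a finite subset of $T$, the pair $(f-\mu,\sigma)$ therefore converges in law. The condition $|f-\mu|\le\bar\beta\sigma$ is closed, so its probability is at least $1-\delta$ in the limit. Exhaust a countable dense subset of $T$ and use continuity.

**(b)** Write $f=\langle v_f,\varphi(\cdot)\rangle$ with $|v_f|\le B$. Since $SJ=I-S$,

$$
\frac{f(x)-\mu(x)}{\sigma(x)}=\langle u(x),S^{1/2}v_f\rangle-\langle u(x),X\rangle,\qquad X=\sum_i\tau_i^{-2}\xi_i\,S^{1/2}\varphi(x_i).
$$

The first term is at most $B$ in absolute value. For every vector $v$,

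$$
\mathbb Ee^{\langle v,X\rangle}\le e^{\langle Av,v\rangle/2}\le e^{|v|^2/2}.
$$

So $Z_x=\langle u(x),X\rangle$ satisfies the hypotheses of Theorem 1 for the metric $\rho$. As in B.4, $\sup_T|Z|\le\bar\beta$ with probability at least $1-\delta$.

**(c)** Fix $\theta\in(0,1)$. For $k\ge0$, let epoch $k$ consist of the times $n$ with $k\theta\le\gamma_n<(k+1)\theta$. Its first time $n_k$, taken to be infinite if the epoch is empty, is a stopping time. Put $\delta_k=c_\theta\,\delta\,(k+1)^{-1-\theta}$, with $c_\theta$ chosen so that $2\sum_k\delta_k=\delta$.

On the event $n_k<\infty$, condition on the history at time $n_k$, and let $\rho$ be the metric at that time. Theorems 3 and 4, together with (1), give $N(\varepsilon)\le C(V+k)\varepsilon^{-p}$. Let $b_k^2$ be the resulting bound in Theorem 1 at failure probability $\delta_k$. With conditional probability at least $1-\delta_k$,

$$
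|f-\mu_{n_k}|\le b_k\sigma_{n_k}\quad\text{on }T.\tag{13}
$$

For $n$ in the epoch, the operator $S_{n_k}^{1/2}S_n^{-1}S_{n_k}^{1/2}$ is at least $I$. Its determinant is $e^{2(\gamma_n-\gamma_{n_k})}\le e^{2\theta}$. Hence

$$
S_n\succeq e^{-2\theta}S_{n_k},\qquad S_{n_k}-S_n\preceq2\theta S_{n_k}.\tag{14}
$$

Given the past, $\mu_n-\mu_{n-1}$ is centered Gaussian with covariance $\langle(S_{n-1}-S_n)\varphi(x),\varphi(x')\rangle$. Consider the martingales

$$
Z_x(n)=\frac{\mu_n(x)-\mu_{n_k}(x)}{\sqrt{2\theta}\,\sigma_{n_k}(x)},\qquad n\ge n_k.
$$

By (14), the accumulated conditional variance within the epoch is at most 1 for $Z_x$, and at most $\rho(x,x')^2$ for $Z_x-Z_{x'}$. Ville's inequality for the exponential martingales then gives the two tail hypotheses of Theorem 1, where the norm is the supremum over the epoch. So, with conditional probability at least $1-\delta_k$,

$$
|\mu_n-\mu_{n_k}|\le\sqrt{2\theta}\,b_k\sigma_{n_k}\quad\text{on }T,\text{ for all }n\text{ in epoch }k.\tag{15}
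$$

Combine (13)–(15) and take a union bound over $k$. With probability at least $1-\delta$, for every $k$ and every $n$ in epoch $k$,

$$
|f-\mu_n|\le(1+\sqrt{2\theta})\,e^\theta\,b_k\,\sigma_n\quad\text{on }T.
$$

Since $k\le\gamma_n/\theta$,

$$
b_k^2\le(2+\theta)\log\frac{V+k}{\delta_k}+C_\theta\le(2+\theta)(1+\theta)\log\frac{(V+\gamma_n)^2}{\delta}+C'_\theta .
$$

Choosing $\theta$ small enough in terms of $\eta$ completes the proof. $\square$
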